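# A Converse of Bellman's Principle for Strong Optimal Controls in Linear Elliptic Problems and in Complex Heat Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control is strong maximizing if its state dominates, at every point, the states of all admissible controls. Dynamic programming produces such controls when the constraints are pointwise. A converse is proven for the Dirichlet problem for linear uniformly elliptic equations in nondivergence form, with bounded measurable coefficients and a non-negative zero-order coefficient. All coefficients may be controlled, and the admissible set is arbitrary. If a strong maximizing control exists for every bounded source, then the optimal states solve a Bellman equation, and the $L^1$-closure of the admissible set contains every control obeying the pointwise constraints of that equation. This fails if only sources that are small in a Hölder norm are allowed. For the nonlinear $P_1$ model of complex heat transfer, it is proven that a weak\* closed, bounded, uniformly positive set of boundary reflection coefficients admits strong optimal controls for every wall temperature if and only if it is an order interval.

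**Keywords:** strong optimal controls, Bellman equation, pointwise constraints, viscosity solutions, conductive-convective-radiative heat transfer.

## 1 Introduction

Optimal control of heat transfer at high temperatures is often studied in the $P_1$ approximation, where the heat equation is coupled to a diffusion equation for the radiation intensity. Typical results give the existence of a control minimizing one prescribed functional, together with optimality conditions involving an adjoint state (see e.g. [3, 4], and [5] for the optimization of Robin coefficients in scalar equations).

Chebotarev, Kovtanyuk, Botkin, and Hoffmann [1] found a much stronger property. If the reflection coefficient of the wall may be chosen freely between two bounds, then one control maximizes the temperature and the radiation intensity at all points at once. It is therefore optimal for every monotone functional. They called such controls *strong optimal* and asked which other problems possess them.

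One source of examples is classical. If the coefficients of an elliptic equation are chosen independently at each point, then a regular solution of the Bellman equation yields a strong optimal control [6]. In applications, however, the choices at different points are usually coupled: a coating is limited by a budget, a flow is incompressible, or a design has finitely many parameters. The question is whether strong optimal controls can arise in such problems by some other mechanism.

The closest earlier converse results assume more structure. In [7, 8], a differential equation is derived from a monotone semigroup, so that a form of dynamic programming is a hypothesis. In [9], a min-max formula is derived from a comparison property. In decision theory, dynamic consistency leads to rectangular sets of priors [10]. For finite robust Markov decision processes, rectangularity is shown in [11] and [12, Sect. 3.5] to be necessary for dynamic programming and for uniformly optimal policies. There, these properties are required for all discount factors and all rewards depending on transitions. In the setting below, the operators are fixed, only the source varies, and the finite-state analogue of the result is false.

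In the current work, the question of [1] is answered for two classes of problems in which strong optimal controls are required for all data.

The first class consists of scalar linear uniformly elliptic Dirichlet problems in nondivergence form, with an arbitrary bounded set of measurable coefficients as controls. If a strong maximizing control exists for each bounded source, then the optimal states solve a Bellman equation. Moreover, all controls allowed by its pointwise constraints are limits of admissible controls (Theorem 3). For controls of the operator alone, this excludes effective convex budgets, as well as nontrivial compact families and families of incompressible flows (Corollary 1). The main step is to show that the optimal states satisfy any local equation at all.

The second class is the nonlinear model of [1] with an arbitrary weak\* closed, bounded, uniformly positive set of reflection coefficients. Here the constraints used in [1] turn out to be the only possible ones (Theorem 4).

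Finally, a problem is constructed that has strong optimal controls for all small Hölder sources and obeys no Bellman equation (Theorem 5).

## 2 Problem setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. The first model is

$$-\operatorname{tr}(AD^2y)+B\cdot\nabla y+cy-\ell=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1}$$

The source $f$ is given. The control is $u=(A,B,c,\ell)$, which consists of the diffusion matrix, velocity, absorption, and an additional source. Any of these may be the same for all controls.

The second model, with $d=3$, is that of [1]:

$$-a\Delta\theta+\mathbf v\cdot\nabla\theta+b\kappa(|\theta|\theta^3-\varphi)=0,\qquad -\alpha\Delta\varphi+\kappa(\varphi-|\theta|\theta^3)=0, \tag{2}$$

$$a\partial_n\theta+\beta(\theta-\theta_b)=0,\qquad \alpha\partial_n\varphi+u(\varphi-\theta_b^4)=0\quad\text{on }\Gamma. \tag{3}$$

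Here $\theta$ is the temperature, $\varphi$ the averaged radiation intensity, and $a,b,\alpha,\kappa$ are positive constants. The wall temperature $\theta_b$ is given, and the reflection coefficient $u$ is the control.

In both cases, the aim is to describe the admissible sets that contain a strong optimal control for every choice of the data.

## 3 Problem formalization

Fix $0<\lambda\le\Lambda$. Let $\mathcal K$ be the set of all $k=(A,B,c,\ell)$ with $A$ symmetric and

$$\lambda I\le A\le\Lambda I,\qquad |B|\le\Lambda,\qquad 0\le c\le\Lambda,\qquad |\ell|\le\Lambda.$$

Denote by $\mathbb J$ the space of jets $\xi=(M,p,r)$, and put $Jy=(D^2y,\nabla y,y)$. A quadruple $k$ is identified with the affine function

$$k(\xi)=L_k\xi-\ell,\qquad L_k\xi=-\operatorname{tr}(AM)+B\cdot p+cr.$$

Let $P^+(\xi)$ and $P^-(\xi)$ be the maximum and the minimum of $L_k\xi$ over $\mathcal K$. Then $P^+$ is sublinear, $P^-(\xi)=-P^+(-\xi)$, and $P^-(\xi+\xi')\le P^-(\xi)+P^+(\xi')$.

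A *Hamiltonian* is a function $H(x,\xi)$, measurable in $x$, such that $H(\cdot,0)$ is bounded and

$$P^-(\xi-\xi')\le H(x,\xi)-H(x,\xi')\le P^+(\xi-\xi'). \tag{4}$$

**Definition 1.** Let $g\in L^d$. A continuous function $y$ satisfies $H(x,Jy)\le g$ in the viscosity sense if there are no ball $O\Subset\Omega$, function $\eta\in W^{2,d}(O)$, and $\varepsilon>0$ such that $y\le\eta$ in $O$, with equality at the center, and $H(x,J\eta)\ge g+\varepsilon$ a.e. in $O$. The opposite inequality is defined symmetrically.

Differential relations for the model (1) are understood in this sense unless they are marked "a.e.".

**Theorem 1** (see [13, Sects. 2, 3]).

(a) *Let $y\in C(\overline\Omega)$, $P^-(Jy)\le g$, $y\le0$ on $\Gamma$, and $\sup y>0$. Then $\sup y\le C_0\|g^+\|_{L^d(\Sigma)}$. Here $\Sigma\subset\{y>0\}$ is the set of points of $\Omega$ where $y^+$ is touched by an affine majorant, and $C_0$ depends only on $d,\lambda,\Lambda,\operatorname{diam}\Omega$.*

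(b) *A solution of $H(x,Jy)=g$ has a second-order Taylor expansion at almost every point, which defines $Jy$ a.e. For a function with such expansions, a viscosity inequality implies the same inequality a.e. Functions from $W^{2,d}_{\rm loc}$ have such expansions, and for them the two notions coincide.*

(c) *Viscosity inequalities are preserved under uniform convergence of $y$ and convergence of $g$ in $L^d$.*

The following conditions are assumed for the model (1):

(i) $U$ is a nonempty set of measurable maps $u:\Omega\to\mathcal K$.

(ii) For each $u\in U$, a linear operator $G_u:L^\infty(\Omega)\to C(\overline\Omega)$ is fixed such that $y=G_ug$ solves $L_uJy=g$ and vanishes on $\Gamma$.

Operators as in (ii) can always be obtained by smoothing the coefficients and passing to a subsequence. If $A$ is continuous, $G_ug$ is the usual strong solution. For measurable $A$, there may be several choices [14], and any of them is allowed. By Theorem 1(a), $G_u$ preserves order, and

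$$\|G_ug\|_\infty\le C_0\|g\|_{L^d}\le C_1\|g\|_\infty,\qquad C_1=C_0|\Omega|^{1/d}. \tag{5}$$

The state corresponding to $u=(A,B,c,\ell)$ is $y(u,f)=G_u(f+\ell)$.

**Definition 2.** A control $\widehat u\in U$ is *strong maximizing* for $f$ if $y(\widehat u,f)\ge y(u,f)$ in $\Omega$ for all $u\in U$. The set $U$ is *universal* if such a control exists for every $f\in L^\infty(\Omega)$. The optimal state is then denoted by $Sf$.

Minimization reduces to this case by changing the signs of $y$, $f$, and $\ell$. No convexity or closedness of $U$ is required.

Let $K(x)\subset\mathcal K$ be nonempty compact sets depending measurably on $x$. They define the *pointwise constrained* set $U_K$ of all measurable $u$ with $u(x)\in K(x)$ a.e., and the Bellman equation

$$\min_{k\in K(x)}k(Jy)=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{6}$$

The next proposition is the classical verification argument.

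**Proposition 1.** *If (6) has a solution $y\in W^{2,d}_{\rm loc}(\Omega)\cap C(\overline\Omega)$, then $y$ is the state of a strong maximizing control in $U_K$.*

*Proof.* For $u\in U_K$, one has $u(Jy)\ge f$ a.e. Theorem 1(a), applied to $y(u,f)-y$, gives $y(u,f)\le y$. For a measurable minimizer in (6), the opposite inequality holds as well. ∎

## 4 Conditions of optimality

In this section, $U$ is universal. As a pointwise maximum of affine maps, $S$ is convex. By (5), it is $C_1$-Lipschitz in the supremum norm. If $u$ is strong maximizing for $f$, then

$$Sf'-Sf\ge G_u(f'-f)\qquad\forall f'\in L^\infty(\Omega). \tag{7}$$

Recall that a Lipschitz curve in $L^\infty(\Omega)$ is differentiable in $L^d$ for a.e. $t$, has bounded derivative, and is the integral of that derivative. The first lemma is a version of the envelope theorem (cf. [15]).

**Lemma 1.** *Let $t\mapsto f_t$ be Lipschitz in $L^\infty(\Omega)$, and $y_t=Sf_t$. For a.e. $t$, one has $\dot y_t=G_u\dot f_t$, where $u$ is any strong maximizing control for $f_t$.*

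*Proof.* Let both derivatives exist at $t$. Divide the inequality $y_s-y_t\ge G_u(f_s-f_t)$ by $s-t$, and let $s\to t$ from either side, using (5). ∎

Thus $Sf_1-Sf_0$ is an average of solutions of different elliptic equations. Such an average need not satisfy an elliptic inequality. To localize it, the two states will be joined by another curve, along which the equations for the derivative contain a large absorption term. The curve is built by the continuation argument familiar from the theory of accretive operators.

**Lemma 2.** *For all $\mu\ge0$ and $g\in L^\infty(\Omega)$, the equation $y=S(g-\mu y)$ has a unique solution $y=S_\mu g$, and $S_\mu$ is $C_1$-Lipschitz in the supremum norm. If $h\in L^\infty(\Omega)$ and $y_t=S_\mu(g+th)$, then, for a.e. $t$, the function $w=\dot y_t$ is continuous and*

$$L_uJw=h-\mu w\ \text{ for some }u\in U,\qquad\|w\|_\infty\le C_1\|h\|_\infty. \tag{8}$$

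*Proof.* Suppose that $S_\mu$ is well defined and Lipschitz with some constant. Lemma 1, applied to $f_t=g+th-\mu y_t$, gives $w=G_u(h-\mu w)$. Since $h-\mu w\le h$ on $\{w>0\}$, Theorem 1(a) yields $w\le C_1\|h\|_\infty$. The same bound holds for $-w$. This proves (8), and integration in $t$ shows that the Lipschitz constant is at most $C_1$.

The supposition is true for $\mu=0$. Let it be true for $\mu$, and let $0<\nu\le1/(2C_1)$. The equation with parameter $\mu+\nu$ is equivalent to $y=S_\mu(g-\nu y)$. By the contraction principle, it has a unique solution, which is Lipschitz in $g$. Since the admissible step does not depend on $\mu$, all values of $\mu$ are reached. ∎

**Lemma 3.** *Let $f_0,f_1\in L^\infty(\Omega)$, $z=Sf_1-Sf_0$, and $h=f_1-f_0$. Then $P^-(Jz)\le h$ and $P^+(Jz)\ge h$.*

*Proof.* By symmetry, it suffices to prove the first inequality. Suppose that it fails. Then there are a ball $O$ with center $x_0$ and radius $\rho$, and $\eta\in W^{2,d}(O)$, such that

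$$z\le\eta\ \text{ in }O,\qquad z(x_0)=\eta(x_0),\qquad P^-(J\eta)\ge h+\varepsilon\ \text{ a.e. in }O.$$

For $\mu\ge\max(1,\Lambda)$, put

$$y_t=S_\mu\big(f_0+\mu Sf_0+t(h+\mu z)\big).$$

By uniqueness, $y_0=Sf_0$ and $y_1=Sf_1$. By Lemma 2, for a.e. $t$ the function $w=\dot y_t$ satisfies

$$L_uJw=h+\mu z-\mu w,\qquad\|w\|_\infty\le C\mu, \tag{9}$$

where $u$ depends on $t$ and $\mu$, but $C$ does not.

Let $\Psi(x)=\cosh(\gamma\sqrt\mu\,|x-x_0|)/\cosh(\gamma\sqrt\mu\,\rho)$, where $\gamma>0$ and $d\Lambda\gamma^2+\Lambda\gamma\le1$. Since $0\le D^2\Psi\le\gamma^2\mu\Psi I$ and $|\nabla\Psi|\le\gamma\sqrt\mu\,\Psi$, one has $L_uJ\Psi+\mu\Psi\ge0$. Define

$$\chi=\eta-\frac{\varepsilon}{4\mu}+C'\mu\Psi.$$

If $C'$ is large, independently of $t$ and $\mu$, then $\chi\ge w$ on $\partial O$. Moreover,

$$L_uJ\chi+\mu\chi\ge h+\mu z+\varepsilon/2\quad\text{a.e. in }O.$$

Suppose that $w-\chi$ has a positive maximum $m$ in $O$. Near the maximum point $w\ge\chi$, so that $L_uJ(\chi+m)\ge h+\mu z-\mu w+\varepsilon/2$ a.e. there. Since $\chi+m$ touches $w$ from above, this contradicts (9).

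Hence $w\le\chi$ in $O$. The function $\chi$ does not depend on $t$, so integration gives $z\le\chi$. At $x_0$, this reads

$$\frac{\varepsilon}{4\mu}\le\frac{C'\mu}{\cosh(\gamma\sqrt\mu\,\rho)},$$

which is false for large $\mu$. ∎

Let $\mathcal T$ be the set of restrictions to $\overline\Omega$ of functions from $C^2(\mathbb R^d)$ that vanish on $\Gamma$. Fix a smooth $\omega\in\mathcal T$ that is positive in $\Omega$. For each $x\in\Omega$, the map $q\mapsto J(\omega q)(x)$ is a linear bijection from the polynomials of degree at most two onto $\mathbb J$. The letter $q$ will denote such polynomials.

**Lemma 4.** *There is a Hamiltonian $H$ such that $y=Sf$ solves $H(x,Jy)=f$ for every $f\in L^\infty(\Omega)$. Moreover,*

$$S\big(H(\cdot,J\eta)\big)=\eta\qquad\forall\eta\in\mathcal T. \tag{10}$$

*Proof.* The function $Sf$ solves (1) with some control, so $\xi_f=J(Sf)$ is defined a.e. Theorem 1(b) and Lemma 3 give, for any bounded $f$ and $g$,

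$$P^-(\xi_f)-\Lambda\le f\le P^+(\xi_f)+\Lambda,\qquad f\le g+P^+(\xi_f-\xi_g)\quad\text{a.e.} \tag{11}$$

For a fixed $\xi$, the essential infimum of the functions $g+P^+(\xi-\xi_g)$, $g\in L^\infty(\Omega)$, is the infimum of a countable subfamily. Let $\mathcal F$ be a countable set of sources that serves for all rational $\xi$. Define

$$H(x,\xi)=\min\Big\{P^+(\xi)+\Lambda,\ \inf_{g\in\mathcal F}\big[g(x)+P^+(\xi-\xi_g(x))\big]\Big\}.$$

By (11), $H\ge P^-(\xi)-\Lambda$. Sublinearity of $P^+$ gives (4), so $H$ is a Hamiltonian.

Let $f$ be any bounded source. By (11), $H(x,\xi_f)\ge f$ a.e. By the choice of $\mathcal F$, for a.e. $x$ one has $H(x,\xi)\le f+P^+(\xi-\xi_f)$ for all rational $\xi$, and hence for all $\xi$. Taking $\xi=\xi_f(x)$ yields

$$H(x,\xi_f)=f\quad\text{a.e.} \tag{12}$$

The passage to the viscosity sense uses a known contact-set argument (cf. [16]). Suppose that $\eta$ touches $Sf$ from above at the center $x_0$ of a ball $O$ of radius $\rho$, and that $H(x,J\eta)\ge f+\varepsilon$ a.e. in $O$. By (4) and (12), the function $z=Sf-\eta$ satisfies $P^-(Jz)\le-\varepsilon$ a.e. in $O$. Put

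$$z_\delta=z+\delta(\rho^2/4-|x-x_0|^2),\qquad\delta>0.$$

In view of (1), $z_\delta$ satisfies a viscosity inequality $P^-(Jz_\delta)\le g$ with some $g\in L^d(O)$. It is positive at $x_0$ and non-positive for $|x-x_0|\ge\rho/2$. By Theorem 1(a), its contact set in $O$ has positive measure. Almost everywhere on that set,

$$z_\delta>0,\qquad|\nabla z_\delta|\le\delta\rho/2,\qquad D^2z_\delta\le0.$$

Hence $P^-(Jz)\ge-C\delta$ on a set of positive measure, which is impossible for small $\delta$. The other viscosity inequality is proven in the same way.

Finally, let $f=H(\cdot,J\eta)$ with $\eta\in\mathcal T$. By (4), $z=Sf-\eta$ satisfies $P^-(Jz)\le0$ and $P^+(Jz)\ge0$. Theorem 1(a) gives $z=0$. ∎

The following is an elementary form of the Lusin-type theorems for derivatives (cf. [17]).

**Lemma 5.** *For every measurable $\xi:\Omega\to\mathbb J$, there are $\chi_n\in C_c^\infty(\Omega)$ such that $J\chi_n\to\xi$ in measure.*

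*Proof.* One may assume that $\xi$ is continuous on $\overline\Omega$. Cover $\Omega$, up to a set of small measure, by finitely many small disjoint closed cubes lying in $\Omega$. On each cube, take the quadratic polynomial whose jet at the center equals the value of $\xi$ there. Join these polynomials by cut-off functions with disjoint supports. ∎

**Theorem 2.** *Let the conditions (i), (ii) hold, and let $U$ be universal. Then all optimal states solve one equation $H(x,Jy)=f$, in which $H(x,\cdot)$ is concave for a.e. $x$.*

*Proof.* Take $H$ from Lemma 4. Fix $\eta\in\mathcal T$, and put

$$\Theta(x,\xi)=\tfrac12\big[H(x,\xi+J\eta)+H(x,\xi-J\eta)\big]-H(x,\xi),\qquad s(x)=\sup_\xi\Theta(x,\xi).$$

By (4), $\Theta$ is bounded uniformly in $(x,\xi)$. Also $s\ge0$, since otherwise the increments of the sequence $H(x,jJ\eta(x))$, $j=0,1,\dots$, would tend to $-\infty$, contrary to (4).

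Choose measurable jets that nearly attain the supremum, and apply Lemma 5. This gives $\chi_n\in C_c^\infty(\Omega)$ such that $s_n=\Theta(\cdot,J\chi_n)\to s$ in measure. The derivatives of $\chi_n$ may be large, but $s_n$ is uniformly bounded, so $s_n\to s$ in $L^d$.

Let $f_n$ be the mean of the two sources $H(\cdot,J(\chi_n\pm\eta))$. Convexity of $S$ and (10) give $z_n=Sf_n-\chi_n\le0$. Lemma 3 and (10) give $P^+(Jz_n)\ge s_n$. Applying Theorem 1(a) to $-z_n$ yields

$$0\ge z_n\ge-C_0\|s_n^-\|_{L^d}\to0.$$

By Theorem 1(b, c), the zero function satisfies $P^+(J0)\ge s$ a.e. Therefore $s=0$ a.e.

Now let $\eta=\omega q$, with $q$ running over polynomials with rational coefficients. It follows that $H(x,\cdot)$ is midpoint concave, and hence concave, for a.e. $x$. ∎

## 5 Structure of the set of admissible controls

It remains to relate $H$ to the controls themselves. If $H(x,\cdot)$ is differentiable at $\xi$, denote its tangent affine function by $T(x,\xi)$. The map $T$ is measurable. By concavity, $T(x,\cdot)$ is defined almost everywhere and is continuous on its domain.

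Call $\eta\in\mathcal T$ *regular* if $T(x,J\eta(x))$ is defined for a.e. $x$. By Fubini's theorem, for any $\chi\in\mathcal T$ the function $\chi+\omega q$ is regular for almost every $q$.

**Lemma 6.** *If $\eta$ is regular, then $T(\cdot,J\eta)$ belongs to $U$ and is the only strong maximizing control for the source $H(\cdot,J\eta)$.*

*Proof.* Let $u$ be strong maximizing for this source. For $\zeta\in\mathcal T$, put $f_t=H(\cdot,J(\eta+t\zeta))$. By (7) and (10),

$$t\zeta\ge G_u(f_t-f_0).$$

By dominated convergence, $(f_t-f_0)/t\to\nabla_\xi H(\cdot,J\eta)\cdot J\zeta$ in $L^d$. Letting $t\to0$ from both sides gives $\zeta=G_u(\nabla_\xi H(\cdot,J\eta)\cdot J\zeta)$. By Theorem 1(b),

$$L_uJ\zeta=\nabla_\xi H(\cdot,J\eta)\cdot J\zeta\quad\text{a.e.}$$

Taking $\zeta=\omega q$, with $q$ running over a basis, shows that $u(x)$ and $T(x,J\eta(x))$ have the same linear part. Their values at $J\eta(x)$ agree by the state equation. ∎

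**Theorem 3.** *Let the conditions (i), (ii) hold, and let $U$ be universal. Then there are nonempty compact sets $K(x)\subset\mathcal K$, depending measurably on $x$, with the following properties.*

1. *For every $f\in L^\infty(\Omega)$, the optimal state is a viscosity solution of the Bellman equation (6).*
2. *Every element of $U_K$ is an $L^1$-limit of controls from $U$, each of which is the only strong maximizing control for some source. In particular, $U_K\subset U$ if $U$ is closed in $L^1$.*

*Proof.* Let $K(x)$ be the closure of the range of $T(x,\cdot)$. It meets an open set if and only if $T(x,\xi)$ lies in that set for a set of $\xi$ of positive measure. Hence $K$ is measurable.

By Lemma 6, for a.e. $q$ one has $T(x,J(\omega q)(x))\in\mathcal K$ for a.e. $x$. Fubini's theorem and the continuity of $T(x,\cdot)$ give $K(x)\subset\mathcal K$ a.e. A finite concave function is the infimum of its tangent affine functions, so

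$$H(x,\xi)=\min_{k\in K(x)}k(\xi).$$

Together with Theorem 2, this proves the first assertion.

Let $k\in U_K$ and $\varepsilon>0$. Enumerate the open balls $O_j\subset\mathbb J$ with rational centers and radii. For a.e. $x$, there is an index $j$ such that $|T(x,\xi)-k(x)|\le\varepsilon$ at all points $\xi\in O_j$ where $T(x,\xi)$ is defined. It is equivalent to require this for almost all $\xi\in O_j$, so the least such index $j(x)$ is measurable.

By Lemma 5, there is $\chi\in\mathcal T$ with $J\chi(x)\in O_{j(x)}$ outside a set of measure $\varepsilon$. Choose a small $q$ such that $\eta=\chi+\omega q$ is regular and $J\eta(x)\in O_{j(x)}$ outside a set of measure $2\varepsilon$. The control $u=T(\cdot,J\eta)$ of Lemma 6 satisfies $|u-k|\le\varepsilon$ outside that set. Since $\mathcal K$ is bounded, the second assertion follows. ∎

Suppose that (6) has a solution in $W^{2,d}_{\rm loc}(\Omega)\cap C(\overline\Omega)$ for every bounded $f$. This holds, for instance, if $\Gamma$ is smooth and $A$ is a fixed continuous function on $\overline\Omega$. That solution equals $Sf$ by (4) and Theorem 1(a). By Proposition 1, a closed universal set then consists of the universal set $U_K$ and of controls that can be deleted without changing any optimal state. Such redundant controls may occur, as with two controls that differ only in having $\ell=0$ and $\ell=-\Lambda$.

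**Corollary 1.** *Let $\ell=0$ for all controls. The set $U$ is not universal in any of the following cases.*

1. *$U$ has at least two elements and is relatively compact in $L^1$, e.g. finite or bounded in $BV$.*
2. *$U$ has at least two elements, only $B$ is controlled, and $\operatorname{div}B=0$ for all controls.*
3. *$U=\{u:\ u(x)\in\mathcal C\text{ a.e.},\ \int_\Omega h(u)\,dx\le m\}$, where $\mathcal C\subset\mathcal K$ is compact and convex, $h$ is continuous and convex, and $|\Omega|\min_{\mathcal C}h<m<|\Omega|\max_{\mathcal C}h$.*

*Proof.* Assume that $U$ is universal. If $k,k'\in U_K$, then $1_Ek+(1-1_E)k'$ lies in the closure of $U$ for every measurable $E$. In case 1, taking $1_{E_n}\rightharpoonup1/2$ shows that $k=k'$. In case 2, one obtains $\int_E(B-B')\cdot\nabla\chi\,dx=0$ for all $E$ and all $\chi\in C_c^\infty(\Omega)$, so again $k=k'$.

Thus $H(x,\xi)=L_{k(x)}\xi$ in these two cases. By (10), $G_u(L_kJ\eta)\le\eta$ for all $u\in U$ and $\eta\in\mathcal T$. Replacing $\eta$ by $-\eta$ gives equality. Hence $L_uJ\eta=L_kJ\eta$ a.e., and $U=\{k\}$, a contradiction.

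In case 3, $U_K\subset U$. If the convex hull of $K(x)$ were $\mathcal C$ for a.e. $x$, then a selection of $K$ maximizing $h$ would exceed the budget. Hence there are $k\in\mathcal C$, $\xi\in\mathbb J$, and $\varepsilon>0$ with $k(\xi)<H(x,\xi)-\varepsilon$ on a set of positive measure. Let $x_0\in\Omega$ be a density point of this set. Take a smooth $\eta$ with $J\eta(x_0)=\xi$, supported in a small ball $O$ around $x_0$, and put $f=H(\cdot,J\eta)$.

Choose a measurable $u(x)\in\mathcal C$ that minimizes $u(x)(J\eta(x))$ in $O$ and minimizes $h$ elsewhere. If $O$ is small, then $u\in U$. The function $f-u(J\eta)$ is non-negative and nonzero. The same is therefore true of $y(u,f)-\eta=G_u(f-u(J\eta))$. This contradicts $\eta=Sf$. ∎

## 6 The model of complex heat transfer

Theorem 3 does not apply to the system (2), (3), which is treated by a separate argument. Assume the following:

(iii) $\mathbf v\in H^1(\Omega)^3$, $\operatorname{div}\mathbf v=0$, $\beta\in L^\infty(\Gamma)$, $\beta\ge\beta_0>0$, and $\beta+\mathbf v\cdot\mathbf n\ge0$.

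(iv) $U$ is a nonempty, bounded, weak\* closed subset of $L^\infty(\Gamma)$, and $u\ge u_0$ for all $u\in U$, with a constant $u_0>0$.

For bounded $\theta_b\ge0$, the problem (2), (3) has a unique weak solution with $0\le\theta\le\|\theta_b\|_\infty$ and $0\le\varphi\le\|\theta_b\|_\infty^4$ [1, 2]. A control is strong maximizing (minimizing) if both components of its state are the largest (smallest) possible a.e. in $\Omega$.

The proof uses nearly isothermal walls. Let $V=H^1(\Omega)$. For $Y=(\vartheta,\psi)$ and $Z=(\eta,\zeta)$ in $V^2$, put

$$E_u(Y,Z)=\int_\Omega\big[a\nabla\vartheta\cdot\nabla\eta+(\mathbf v\cdot\nabla\vartheta)\eta+4b\alpha\nabla\psi\cdot\nabla\zeta+4b\kappa(\vartheta-\psi)(\eta-\zeta)\big]+\int_\Gamma(\beta\vartheta\eta+4bu\psi\zeta).$$

Since $\beta+\frac12\mathbf v\cdot\mathbf n\ge\beta_0/2$, this form is coercive, uniformly in $u\ge u_0$. For $g,h\in L^2(\Gamma)$, define $Y(u,g)$ and $R_uh$ by

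$$E_u(Y(u,g),Z)=\int_\Gamma g(\beta\eta+4bu\zeta),\qquad E_u(R_uh,Z)=4b\int_\Gamma h\zeta\qquad\forall Z\in V^2.$$

Testing with negative parts shows that both maps preserve order. Also, $Y(u,1)=(1,1)$ and $R_u1\le(1,1)/u_0$.

Let $N_ug$ be the trace of the second component of $Y(u,g)$, and put $w(u,g)=g-N_ug$. Subtracting the equations gives

$$Y(u,g)-Y(u',g)=R_{u'}\big((u-u')\,w(u,g)\big). \tag{13}$$

**Lemma 7.** *There is a function $\pi_u\in L^2(\Gamma)$, positive a.e., such that the range of $g\mapsto w(u,g)$ is $W_u=\{w\in L^2(\Gamma):\int_\Gamma\pi_uw=0\}$.*

*Proof.* The operator $N_u$ is compact, and $N_u1=1$. Let $g\ge0$, $g\ne0$, and $Y(u,g)=(\vartheta,\psi)$. Then $\vartheta,\psi\ge0$ and $\psi\ne0$. Testing with $(0,(\psi+\delta)^{-1})$ bounds $\nabla\log(\psi+\delta)$ in $L^2$ uniformly as $\delta\to0$. The Poincaré and trace inequalities then bound $\log(\psi+\delta)$ in $L^2(\Gamma)$, so $N_ug>0$ a.e.

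By the Krein–Rutman theorem for irreducible compact operators [18, Ch. V], the spectral radius of $N_u^*$ is a simple eigenvalue with an a.e. positive eigenfunction $\pi_u$. Pairing with the constant $1$ shows that this eigenvalue is $1$. The Fredholm alternative completes the proof. ∎

**Lemma 8.** *Suppose that (2), (3) has a strong maximizing control in $U$ for every bounded $\theta_b\ge0$, or a strong minimizing control for every such $\theta_b$. Then for every $g\in L^2(\Gamma)$ there is $u\in U$ such that $Y(u,g)\ge Y(u',g)$ for all $u'\in U$.*

*Proof.* Let first $g$ be bounded, and take $\theta_b^4=1+\varepsilon g$. If $m\le\theta_b\le M$ with constants $m,M\ge0$, then the monotone iteration of [1, Sect. 4] preserves the bounds $m\le\theta\le M$ and $m^4\le\varphi\le M^4$, by the scalar maximum principle. Started from $\theta=m$, it increases to the solution. Hence $\theta-1$ and $\varphi-1$ are $O(\varepsilon)$ in $L^\infty$, uniformly in $u$.

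The pair $\varepsilon^{-1}(4(\theta-1),\varphi-1)$ therefore satisfies the equation for $Y(u,g)$ up to interior and boundary terms that are $O(\varepsilon)$ in $L^\infty$. By coercivity, it converges to $Y(u,g)$ in $V^2$, uniformly in $u$.

If $u_n\to u$ weakly\* and $g_n\to g$ in $L^2(\Gamma)$, then $Y(u_n,g_n)\rightharpoonup Y(u,g)$ in $V^2$, since the trace is compact. So a weak\* limit point of strong maximizing controls as $\varepsilon\downarrow0$ has the required property. For minimizing controls, let $\varepsilon\uparrow0$. The same continuity extends the assertion to all $g\in L^2(\Gamma)$. ∎

A control as in Lemma 8 will be called *optimal for $g$*. By (13), $u\in U$ is optimal for $g$ if and only if $w(u,g)$ belongs to the closed cone

$$\mathcal C_u=\{w\in W_u:\ R_{u'}((u-u')w)\ge0\ \ \forall u'\in U\}.$$

**Lemma 9.** *Under the hypothesis of Lemma 8, let $u\in U$ and $w\in\mathcal C_u$. If $m\in L^\infty(\Gamma)$, $m\ge0$, and $mw\in W_u$, then $mw\in\mathcal C_u$.*

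*Proof.* For $P\in C^2(\mathbb R^3)$, integration by parts gives

$$E_{u'}(Y,(1,P))=\int_\Gamma(\beta+\mathbf v\cdot\mathbf n)\vartheta+4b\int_\Omega\big[\kappa(1-P)\vartheta+\big(-\alpha\Delta P-\kappa(1-P)\big)\psi\big]+4b\int_\Gamma(\alpha\partial_nP+u'P)\psi.$$

Let $p=1-\delta e^{\gamma x_1}$, where $\alpha\gamma^2>\kappa$ and $\delta>0$ is small. For $P=p$, the three coefficients involving $P$ have positive lower bounds, uniformly in $u'\in U$. Hence there is $\varepsilon_0>0$ such that

$$E_{u'}(Y,(1,mp))>0\quad\text{if }Y\ge0,\ Y\ne0,\ \|m-1\|_{C^2(\overline\Omega)}<\varepsilon_0. \tag{14}$$

Let first $m$ be smooth and as in (14). By Lemma 7, $mw=w(u,g')$ for some $g'$. Let $u'$ be optimal for $g'$. Then

$$Y_1=R_{u'}((u-u')w)\ge0,\qquad Y_2=R_{u'}((u'-u)mw)=Y(u',g')-Y(u,g')\ge0.$$

The definition of $R_{u'}$ yields

$$E_{u'}(Y_1,(1,mp))+E_{u'}(Y_2,(1,p))=0.$$

By (14), $Y_2=0$. So $u$ is also optimal for $g'$, that is, $mw\in\mathcal C_u$.

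Next, let $m$ be smooth and positive on $\overline\Omega$, and put $m_j=1+\frac jn(m-1)$. All the functions $m_jw$ lie in $W_u$. For large $n$, the ratios $m_{j+1}/m_j$ satisfy the smallness condition in (14). Applying the previous step $n$ times gives $mw\in\mathcal C_u$.

In the general case, one may assume $w\ne0$, so that $w$ takes both signs. Then there are smooth positive functions $m_\pm$ with $\pm\int_\Gamma\pi_um_\pm w>0$. Approximate $m$ boundedly and a.e. on $\Gamma$ by smooth positive functions. Adding vanishingly small positive multiples of $m_+$ or $m_-$ restores the orthogonality to $\pi_u$. Since $\mathcal C_u$ is closed, the lemma follows. ∎

**Theorem 4.** *Let the conditions (iii), (iv) hold. The following assertions are equivalent.*

1. *The problem (2), (3) has a strong maximizing control in $U$ for every bounded $\theta_b\ge0$.*
2. *It has a strong minimizing control in $U$ for every bounded $\theta_b\ge0$.*
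3. *$U=\{u:\ u_1\le u\le u_2\}$ for some $u_1,u_2\in L^\infty(\Gamma)$.*

*Proof.* Assertion 3 implies the other two by [1, Theorem 5]. Assume assertion 1 or 2, and let $u_1$ and $u_2$ be the essential infimum and supremum of the family $U$.

The first claim is that

$$(u-u')w\ge0\ \text{ a.e.}\qquad\text{for all }u,u'\in U,\ w\in\mathcal C_u. \tag{15}$$

Suppose the contrary. Then there is a set $F\subset\Gamma$ of positive measure on which $w$ has one sign, $w$ and $\pi_u$ are bounded, and $(u-u')w\le-\delta<0$. Since $w\in W_u$, there is a set $F'$ of positive measure on which $w$ is bounded and has the opposite sign.

Choose subsets $F_n\subset F$ of positive measure shrinking to a point $x_0$, and put $\nu_n=1_{F_n}/|F_n|$. There are bounded constants $c_n>0$ such that $(\nu_n+c_n1_{F'})w\in W_u$. By Lemma 9,

$$0\le R_{u'}\big((u-u')(\nu_n+c_n1_{F'})w\big)\le-\delta R_{u'}\nu_n+CR_{u'}1.$$

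Hence the non-negative pairs $Y_n=(\vartheta_n,\psi_n)=R_{u'}\nu_n$ are uniformly bounded. Since $E_{u'}(Y_n,Y_n)=4b\int_\Gamma\nu_n\psi_n$, they are also bounded in $V^2$. Their equation then gives $|\int_\Gamma\nu_n\zeta|\le C\|\zeta\|_V$. In the limit, $|\zeta(x_0)|\le C\|\zeta\|_V$ for all smooth $\zeta$. This is false in three dimensions, which proves (15).

Consequently, a control optimal for $g$ equals $u_2$ where $w(u,g)>0$ and $u_1$ where $w(u,g)<0$. By (13), any control with this property maximizes $Y(\cdot,g)$ over the whole interval $[u_1,u_2]$.

Let $F\subset\Gamma$ be any set with $0<|F|<|\Gamma|$, and put $\widehat u=u_21_F+u_11_{\Gamma\setminus F}$. Choose $c>0$ such that $\widehat w=1_F-c1_{\Gamma\setminus F}\in W_{\widehat u}$. By Lemma 7, $\widehat w=w(\widehat u,g)$ for some $g$. Let $u\in U$ be optimal for $g$. Both $u$ and $\widehat u$ maximize the state over $[u_1,u_2]$, so their states coincide. By (13), $(\widehat u-u)\widehat w=0$, and therefore $\widehat u=u\in U$.

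The controls $\widehat u$ are weak\* dense in $[u_1,u_2]$. Hence $U=[u_1,u_2]$. ∎

## 7 Examples

Theorem 3 has no analogue for finite systems. Let the state solve $A_iy=f$, where

$$A_0=\begin{pmatrix}6&-4\\-4&6\end{pmatrix},\qquad A_1=\begin{pmatrix}8&-4\\-5&6\end{pmatrix}.$$

Both matrices obey the discrete maximum principle. Since $A_0^{-1}f-A_1^{-1}f=(A_1^{-1}f)_1\,(0.4,\,0.1)^T$, one of the two controls is strong maximizing for every $f$. The optimal state is characterized by the equation $A_0y+\min(y_1,0)\,(2,-1)^T=f$. Its second component is not concave in $y$, so it is not a Bellman equation.

In the elliptic case, strong optimal controls of a different kind appear when the sources are restricted.

**Theorem 5.** *Let $\Omega$ be the unit ball in $\mathbb R^3$. There are a set $U$ satisfying (i), relatively compact in the uniform norm, and a neighborhood $\mathcal N$ of zero in $C^{1/2}(\overline\Omega)$ with the following properties. Every $f\in\mathcal N$ has a strong maximizing control in $U$, but no equation of the form (6) is satisfied by the optimal states for all $f\in\mathcal N$.*

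*Proof.* Let $g(x_0,x)$ be the Dirichlet Green function of $-\Delta$, and $\rho(x)=1-|x|$. Fix a nonzero smooth function $\chi$, $0\le\chi\le1$, supported in $\{|x|<1/4\}$. The first step is the estimate

$$\int_\Omega g(x_0,x)\,\chi\,|D^2z|^2\,dx\le C\int_\Omega g(x_0,x)\,(\Delta z)^2\,dx \tag{16}$$

for all $x_0\in\Omega$ and all $z\in C^{2,1/2}(\overline\Omega)$ vanishing on $\Gamma$.

Recall that $g(x_0,x)\ge c\rho(x_0)\rho(x)$, and that $g(x_0,x)$ is comparable to $\rho(x_0)/|x-x_0|$ for $|x|<1/2$. Write $z=z_1+z_2$, where $z_1$ is the Newtonian potential of $-1_{\{|x|<1/2\}}\Delta z$. Calderón–Zygmund operators are bounded in $L^2(\mathbb R^3)$ with the weight $|x-x_0|^{-1}$ [19]. This bounds the contribution of $z_1$ to (16).

The function $z_2$ is harmonic for $|x|<1/3$ and is bounded there by $C\int_\Omega\rho|\Delta z|$. Hence $|D^2z_2|^2\le C\int_\Omega\rho(\Delta z)^2$ on the support of $\chi$. Its contribution is at most $C\rho(x_0)\int_\Omega\rho(\Delta z)^2$, and (16) follows.

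For $0<\varepsilon\le1$, put

$$Q(x,M)=(\operatorname{tr}M)^2-\varepsilon\chi(x)|M|^2,\qquad F(x,M)=-\operatorname{tr}M-Q(x,M).$$

Let $\mathcal V$ be a small ball around zero in the space of $C^{2,1/2}$ functions vanishing on $\Gamma$. For $z\in\mathcal V$, let $u_z(x)$ be the tangent affine function of $F(x,\cdot)$ at $D^2z(x)$:

$$A=(1+2\Delta z)I-2\varepsilon\chi D^2z,\qquad B=0,\qquad c=0,\qquad\ell=-Q(x,D^2z).$$

The set $U=\{u_z:z\in\mathcal V\}$ is uniformly elliptic and bounded in $C^{1/2}$, independently of $\varepsilon$. For such operators in a smooth domain, the Green functions lie between $C^{-1}g$ and $Cg$ with a common constant [20]. By (16), $\varepsilon$ can therefore be fixed so small that

$$G_{u_z}Q(\cdot,D^2(y-z))\ge0\qquad\forall y,z\in\mathcal V.$$

By the inverse function theorem, $y\mapsto F(\cdot,D^2y)$ maps a neighborhood of zero in $\mathcal V$ onto a neighborhood $\mathcal N$ of zero in $C^{1/2}(\overline\Omega)$. For $f=F(\cdot,D^2y)$, one has $u_z(Jy)-f=Q(\cdot,D^2(y-z))$. Therefore

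$$y-y(u_z,f)=G_{u_z}Q(\cdot,D^2(y-z))\ge0,$$

with equality for $z=y$. Thus $u_y$ is strong maximizing, and its state is $y$.

Suppose that these states satisfy (6). Taking $y=\omega q$ with small rational $q$ shows that $F(x,\cdot)$ is concave near zero for a.e. $x$. However, on trace-free matrices $F(x,M)=\varepsilon\chi(x)|M|^2$, which is strictly convex where $\chi(x)>0$. ∎

## 8 Conclusion

For the linear problem (1), strong optimal controls exist for all bounded sources only if the optimal states obey a Bellman equation and the closure of the admissible set contains the corresponding pointwise constrained set. For the model of complex heat transfer, the conclusion is sharper: under (iii) and (iv), the admissible set must be an order interval. Any constraint that makes it something else, such as an effective limit on the amount of coating, destroys strong optimality for some wall temperature.

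Theorem 5 shows that other mechanisms exist for restricted data. Their description remains open, as does the extension of Theorem 3 to equations in divergence form and to general systems.
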